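\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}

\title{Reed Muller Sensing and the Square-Root Bottleneck: A Worst-Case Computational Threshold under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, under the randomized Exponential Time Hypothesis, the sparsity exponent at which fast worst-case reconstruction from Delsarte-Goethals frames becomes impossible. The $DG(m,r)$ frame has $N=2^m$ rows and $\C=N^{r+2}$ columns. Signals with at most $\sqrt N/(3\cdot 2^r)$ nonzero entries can be recovered with $N^{O(1)}$ operations, uniformly in $r$. Our main result is a converse. For every $\epsilon>0$ there are $c>0$ and $r_0$ such that, for orders $r_0\le r\le cm$ that are constant or grow regularly with $m$, no algorithm running in time $O(\C^c)$ finds even one support position at sparsity $N^{1/2+\epsilon}$. This holds for noiseless measurements of $0/1$ signals that are promised to be the unique solution of Basis Pursuit. The threshold exponent for polynomial time is therefore exactly $1/2$ when $r\to\infty$ and $r=o(m)$. For the full second order Reed Muller frame, the same hypothesis forces time $N^{\Omega(\log N)}$ already at sparsity $N^\epsilon$. The hard signals have structured supports, and for Delsarte-Goethals frames they occur at composite odd $m$.
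\end{abstract}

\section{Introduction}

In compressed sensing a $k$-sparse vector $\alpha\in\mathbb{C}^{\C}$ is reconstructed from $N\ll\C$ measurements $f=\Phi\alpha$. When the columns of $\Phi$ come from an algebraic code, the matrix need not be stored. One can then hope to reconstruct $\alpha$ as one decodes the code, in time governed by the length $N$ rather than by the number $\C$ of codewords.

This hope is a main reason for building sensing matrices from second order Reed Muller codes. Howard, Calderbank and Searle \cite{HCS} introduced a chirp reconstruction algorithm that works entirely in the measurement domain, and it was developed further in \cite{CHJ,sieve}. Calderbank, Gilbert and Strauss \cite{CGS} gave fast list decoding and sparse approximation algorithms for the Kerdock subcode. Calderbank and Jafarpour \cite{CJ} studied the nested family of Delsarte-Goethals frames $DG(m,r)$ and the sieves obtained by subsampling their columns. They observed that the frames of low order meet the conditions of Cand\`es and Plan \cite{CP}, so that the LASSO recovers random signals of sparsity proportional to $N/\log\C$. They also contrasted the robustness of the LASSO with the speed of the algebraic methods. A generic $\ell_1$ solver handles all $\C=N^{r+2}$ columns. Can the structure of the code deliver the performance of $\ell_1$ minimization in time polynomial in $N$, with an exponent that does not grow with $r$?

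We answer this question for worst-case signals, assuming the randomized Exponential Time Hypothesis (ETH). The answer is yes up to sparsity $\sqrt N/(3\cdot2^r)$. This direction is a short combination of known tools, and we include it to locate the threshold. Our main theorem is that the answer is no at sparsity $N^{1/2+\epsilon}$. When $r$ lies between a large constant and a small multiple of $m$, an algorithm needs a fixed power of $\C$ in time to name a single support position, even if it is promised that Basis Pursuit recovers the signal exactly. The term square-root bottleneck usually refers to a limitation of coherence estimates, which some other explicit matrices overcome \cite{BDFKK,KM}. For Delsarte-Goethals frames it is also a barrier to computation.

Sparse approximation is known to be hard when the dictionary is part of the input \cite{Nat,GV}. There the difficulty is to choose among subsets of columns, and $\ell_1$ minimization does not solve the hard instances. Here the dictionary is fixed and incoherent, $\ell_1$ minimization succeeds, and the difficulty is to avoid examining the columns. The closest result that we know is due to Leone, Eisert and Oliviero \cite{LEO}. They encode 3-SAT in graph states and obtain a conditional lower bound $\exp(m^{2-o(1)})$ for deciding whether an $m$-qubit density matrix is a mixture of stabilizer states. Chen, Gong, Ye and Zhang \cite{CGYZ} give an algorithm for finding a nearest stabilizer state and discuss its possible hardness. These works concern all quadratic forms. They give no sparsity threshold and do not treat subcodes of low coherence.

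Section~\ref{sec:bg} fixes notation and the computational problem. Section~\ref{sec:dg} states the theorems and constructs a subspace of dimension almost $m/2$ on which a large subcode vanishes. This subspace is the source of the exponent $1/2$. Section~\ref{sec:hide} addresses the main obstacle to a reduction, which is that it must write down the exact sum of a set of columns without being able to find any of them. We use the ``MPC in the head'' technique from zero knowledge proofs \cite{IKOS,ZKBoo}, and add a layer that hides the solution from every linear combination of the views while keeping the decomposition unique. Section~\ref{sec:proof} proves the lower bounds and draws consequences for sieves. The Appendix shows that the LASSO, with an inverse polynomial parameter, also recovers the hard Delsarte-Goethals signals.

\section{Background and Notation}
\label{sec:bg}

\subsection{Delsarte-Goethals Frames and Sieves}

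Let $m$ be odd, $N=2^m$ and $F=\FF_{2^m}$, and let $\Tr:F\to\FF_2$ be the trace. The field may be presented in any basis that can be produced in time $N^{O(1)}$. Exponents written $O(1)$ are absolute constants. For a subspace $H\subset F$ we put $H^\perp=\{b:\Tr(bx)=0\mbox{ for all }x\in H\}$. Negative powers $x^{2^{-t}}$ refer to the inverse of the Frobenius map.

For $0\le r\le(m-1)/2$, the Delsarte-Goethals set $DG(m,r)$ \cite{DG,HKCSS,CJ} consists of the symmetric bilinear forms
\begin{equation}\label{eq:B}
B(x,y)=\Tr\Big(a_0xy+\sum_{t=1}^r a_t\big(xy^{2^t}+x^{2^t}y\big)\Big)=\Tr\Big(y\sum_{j=-r}^{r}c_jx^{2^j}\Big),
\end{equation}
where $a_t\in F$, $c_t=a_t$ for $t\geq0$, and $c_{-j}=c_j^{2^{-j}}$. The \emph{codewords} are the maps $Q:F\to\ZZ_4$ that satisfy
$$Q(x+y)=Q(x)+Q(y)+2B(x,y)$$
for one of these forms. In coordinates $Q(x)=xPx^\top+2bx^\top$, where $P$ is the matrix of $B$.

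The $DG(m,r)$ \emph{frame} $\Phi$ has the $\C=N^{r+2}$ columns $N^{-1/2}\imath^{Q(x)}$. Its coherence is at most $\mu\doteq2^r/\sqrt N$ \cite{CHJ,CJ}. The $DG(m,r)$ \emph{sieve} consists of the columns with $b=0$; we keep all $N$ rows. The \emph{full Reed Muller frame} uses all binary symmetric matrices and has $\C=2^{m(m+3)/2}$ columns.

\subsection{Support Finding and the Exponential Time Hypothesis}

A nonzero signal $\alpha\in\{0,1\}^{\C}$ is \emph{$\ell_1$-recoverable} if it is the unique minimizer of $\|\beta\|_1$ over all $\beta\in\mathbb{C}^{\C}$ with $\Phi\beta=\Phi\alpha$. In \emph{support finding at sparsity $k$}, the input is the Gaussian integer vector $\sqrt N\,\Phi\alpha$, where $\alpha$ is promised to be $\ell_1$-recoverable and $k$-sparse. An algorithm must output the index of one nonzero entry of $\alpha$ with probability at least $2/3$, for every odd $m$. Linear programming recovers all of $\alpha$ in time $\C^{O(1)}$.

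The randomized ETH \cite{IP} asserts that, for some $\eta_0>0$, no bounded error algorithm decides 3-SAT on $v$ variables in time $O(2^{\eta_0v})$. We use it in the following form. A \emph{system} of size $T$ is a list of $T$ equations of degree at most two over $\FF_2$, each in at most three variables, that has exactly one solution.

\begin{lemma}\label{lem:eth}
Under randomized ETH there is $\eta>0$ such that no algorithm solves every system of size $T$ with probability at least $1/2$ in time $O(2^{\eta T})$.
\end{lemma}
\begin{IEEEproof}
Suppose there is such an algorithm for every $\eta>0$. Take a 3-CNF formula on $v$ variables with at most one solution. For each $\epsilon>0$, the Sparsification Lemma \cite{IPZ} expresses its solution set, in time $2^{\epsilon v}v^{O(1)}$, as the union of the solution sets of at most $2^{\epsilon v}$ 3-CNF formulas with $O_\epsilon(v)$ clauses. In each of them, replace every clause $\ell_1\vee\ell_2\vee\ell_3$ by the equations $t=(1+\ell_1)(1+\ell_2)$ and $t(1+\ell_3)=0$, where $t$ is a new variable. The number of solutions does not change. Running the algorithm with a time limit and checking its output decides Unique 3-SAT in time $O(2^{3\epsilon v})$. Calabro, Impagliazzo, Kabanets and Paturi \cite{CIKP} proved that if Unique 3-SAT has such algorithms for every $\epsilon>0$, then so does 3-SAT.
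\end{IEEEproof}

We call an integer valued order $r=r(m)$ \emph{regular} if it is computable in time polynomial in $m$ and $0\le r(m+1)-r(m)\le1$. Examples are constants, $\lfloor\sqrt m\rfloor$, and $\lfloor\delta m\rfloor$ for rational $0<\delta<1/2$.

\section{Delsarte-Goethals Sensing}
\label{sec:dg}

\subsection{Below the Square Root}

The next result combines the shift-and-multiply step of \cite{HCS} with weighted polynomial reconstruction.

\begin{prop}\label{prop:easy}
Let $\Phi$ be the $DG(m,r)$ frame and let $k\le\sqrt N/(3\cdot2^r)$. Every $k$-sparse $\alpha\in\mathbb{C}^{\C}$ can be recovered from $\Phi\alpha$ with $N^{O(1)}$ arithmetic operations and comparisons.
\end{prop}
\begin{IEEEproof}
Since $k<(\mu^{-1}+1)/2$, Orthogonal Matching Pursuit selects only columns from the support of $\alpha$ and recovers $\alpha$ in at most $k$ steps \cite{Tropp}. It remains to find the column most correlated with a residual $g$, normalized so that $\|g\|=1$. The residual lies in the span of the support columns, and their Gram matrix has eigenvalues at least $2/3$. Some column therefore satisfies $|\langle g,\varphi\rangle|^2\ge2/(3k)\ge2\mu$. We list all such columns.

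Put $W(a,b)=\big|\sum_xg(x+a)\overline{g(x)}(-1)^{\Tr(bx)}\big|$. Parseval's identity gives $\sum_{a,b}W(a,b)^2=N$. If $\varphi$ has bilinear form (\ref{eq:B}), then expanding the square gives
$$N|\langle g,\varphi\rangle|^2\le\sum_{t\in F}W\big(t^{2^r},\pi(t)\big),\qquad \pi(t)\doteq\sum_{j=-r}^rc_jt^{2^{j+r}}.$$
Give the point $(t,b)$ the weight $\lfloor NW(t^{2^r},b)\rfloor$. For integer weights $w_i$, the algorithm of Guruswami and Sudan \cite{GS} lists all polynomials of degree at most $D$ whose graphs have weight greater than $(D\sum w_i^2)^{1/2}$. Its running time is polynomial in $\sum w_i$ and the field size. With $D=4^r$ this threshold is at most $\mu N^2$, whereas the graph of $\pi$ has weight at least $2\mu N^2-N>\mu N^2$. For each listed polynomial that comes from a form (\ref{eq:B}), we test the $N$ columns with that form.
\end{IEEEproof}

\subsection{Above the Square Root}

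Our main results are the following. They are proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Assume randomized ETH. For every $\epsilon>0$ there are $c>0$ and $r_0$ with the following property. If $r=r(m)$ is regular and $r_0\le r(m)\le cm$ for all large $m$, then no algorithm solves support finding for the $DG(m,r)$ frames at sparsity $N^{1/2+\epsilon}$ in time $O(\C^c)$.
\end{theorem}

In particular, let $r$ be regular with $r\to\infty$ and $r=o(m)$. Then support finding takes polynomial time at sparsity $N^{1/2-\epsilon}$. Under randomized ETH it cannot be done in time $\C^{o(1)}$ at sparsity $N^{1/2+\epsilon}$.

\begin{theorem}\label{thm:full}
Assume randomized ETH. For every $\epsilon>0$ there is $c>0$ such that no algorithm solves support finding for the full Reed Muller frames at sparsity $N^\epsilon$ in time $O(\C^c)$.
\end{theorem}

In both theorems linear programming is optimal up to the constant in the exponent.

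\subsection{A Subspace on Which Many Codewords Vanish}
\label{sec:sub}

Fix an odd integer $d\ge11$ and put $q=2^d$ and $L=q-1$. Let $n>2r$ be an odd multiple of $d$, let $m=nL$, and let $K\subset F$ be the subfield with $2^n$ elements. Note that $m$ is odd and that $\FF_q\subset K$. If $\zeta$ generates $K^*$, then $x^L-\zeta$ is irreducible over $K$, because $L$ is odd and divides $|K^*|$ \cite[Theorem 3.75]{LN}. Choosing a root $\theta\in F$ gives
$$F=\bigoplus_{i\in\ZZ_L}K_i,\qquad K_i\doteq K\theta^i .$$
We write $z_i$ for the component of $z\in F$ in $K_i$. We have $K_iK_j=K_{i+j}$, and squaring maps $K_i$ onto $K_{2i}$. The relative trace $\Tr_{F/K}$ is the projection onto $K_0=K$. Hence the form $\Tr(xy)$ pairs $K_i$ nondegenerately with $K_{-i}$, and pairs it to zero with every other summand.

Write each nonzero residue $i\in\ZZ_L$ as a cyclic word of $d$ bits, with Hamming weight $\mathrm{wt}(i)$. Then $\mathrm{wt}(2i)=\mathrm{wt}(i)$ and $\mathrm{wt}(-i)=d-\mathrm{wt}(i)$. Define
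$$\Omega\doteq\Big(\big\{i:1\le\mathrm{wt}(i)\le\tfrac{d-1}2\big\}\setminus\{1,4\}\Big)\cup\{-2\},\qquad U\doteq\bigoplus_{i\in\Omega}K_i .$$
Thus $|\Omega|=(L-3)/2$, and $U$ has binary dimension $(m-3n)/2$. None of $1$, $4$ and $-1/2$ belongs to $\Omega$.

\begin{lemma}\label{lem:omega}
The sumset $\Omega+2^j\Omega$ equals $\ZZ_L\setminus\{0\}$ if $j\equiv\pm1\pmod d$, and equals $\ZZ_L$ otherwise.
\end{lemma}
\begin{IEEEproof}
The residues with weight between $2$ and $(d-1)/2$ form a subset of $\Omega$ that is invariant under doubling. We claim that every $g\ne0$ is a sum of two of them. If $\mathrm{wt}(g)\ge4$, divide its ones as evenly as possible. If $\mathrm{wt}(g)\le3$, then since $d\ge11$ there is a one in some position $a$ with zeros in positions $a-1,a-2,a-3$. In that case
$$g=(g-2^a+2^{a-1}+2^{a-3})+(2^{a-2}+2^{a-3}),$$
and the summands have weights $\mathrm{wt}(g)+1$ and $2$.

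If $j\not\equiv\pm1$, then $2^{1-j}\in\Omega$ and $0=-2+2^j\cdot2^{1-j}$. Finally suppose that $i+2i'=0$ with $i,i'\in\Omega$. The weights of $i$ and $i'$ add up to $d$, so one of them is $-2$. The other is then $1$ or $4$, which is impossible. This excludes $0$ for both $j\equiv1$ and $j\equiv-1$.
\end{IEEEproof}

Let $\J=\{j:|j|\le r,\ j\equiv1\pmod d\}$ and $\rho=|\J|$, so that
\begin{equation}\label{eq:rho}
|d\rho-(2r+1)|<d.
\end{equation}
Let $\M$ be the $K$-vector space of maps $M(x)=\sum_{j\in\J}c_jx^{2^j}$ with $c_j\in K$. Each of them sends $K_i$ into $K_{2i}$. Put $\chi_M(x)=(-1)^{\Tr(xM(x))}$.

\begin{lemma}\label{lem:face}
The codewords that vanish on $U$ are exactly the maps $2\Tr(xM(x)+bx)$ with $M\in\M$ and $b\in U^\perp$. Distinct pairs $(M,b)$ give distinct codewords.
\end{lemma}
\begin{IEEEproof}
If $Q$ vanishes on $U$, then $B$ vanishes on $U\times U$. For $i,i'\in\Omega$ and all $\xi,\xi'\in K$ we then have
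$$0=B(\xi\theta^{i'},\xi'\theta^i)=\Tr_{K/\FF_2}\Big(\xi'\sum_{j=-r}^r\xi^{2^j}\,\Tr_{F/K}\big(c_j\theta^i(\theta^{i'})^{2^j}\big)\Big).$$
Since $n>2r$, the automorphisms $\xi\mapsto\xi^{2^j}$ of $K$ are distinct, and hence linearly independent. Every relative trace in the sum is therefore zero, which says that $c_j$ has no component in $K_{-(i+2^ji')}$. By Lemma~\ref{lem:omega}, $c_j\in K$ for $j\equiv\pm1$, and $c_j=0$ otherwise. Hence $B(x,y)=\Tr(yM(x)+xM(y))$ for some $M\in\M$. The map $Q(x)-2\Tr(xM(x))$ is additive, so it equals $2\Tr(bx)$ for some $b$. Since $0\notin\Omega+2\Omega$, the form $\Tr(xM(x))$ vanishes on $U$, and so $b\in U^\perp$.

Conversely, $\J$ and $-\J$ are disjoint, so the coefficients $c_j$ with $j\in\J$ can be chosen freely in (\ref{eq:B}). They are determined by $B$ because $2r<m$.
\end{IEEEproof}

Now assume $d\rho\le n$. Choose $x^{(1)},\dots,x^{(\rho)}\in K_1$ that are linearly independent over $\FF_q$. Let $X$ be their $\FF_q$-span and let $H=X\oplus U$. For $\omega\in\FF_q^\rho$ put $x(\omega)=\sum_t\omega_t^{1/2}x^{(t)}$. For a $\rho$-tuple $y$ of vectors over $\FF_q$ put $\omega\cdot y=\sum_t\omega_ty_t$. Part (a) of the next lemma is the usual interpolation property of Delsarte-Gabidulin codes \cite{Del,Gab}.

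\begin{lemma}\label{lem:interp}
(a) For each $y\in K_2^\rho$ there is a unique $M_y\in\M$ such that $M_y(x(\omega))=\omega\cdot y$ for all $\omega$. The map $y\mapsto M_y$ is a $K$-linear bijection onto $\M$.

(b) If $y\in(\FF_q\theta^2)^\rho$ is nonzero, then $M_y$ has no zero outside $X$.

(c) For $x\in X$ and $u\in U$ we have $\chi_M(x+u)=(-1)^{\Tr(uM(x))}$.

(d) For $z\in F$ and $u\in K_{-2}$ we have $\chi_M(z+u)=\chi_M(z)(-1)^{\Tr(uA_z(M))}$, where
\begin{equation}\label{eq:A}
A_z(M)\doteq M(z_1)+\sum_{j\in\J}(c_jz_4)^{2^{-j}}\in K_2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $a\in\FF_q$ we have $M(ax)=a^2M(x)$. Hence $M(x(\omega))=\omega\cdot y$ with $y_t=M(x^{(t)})$. Let $j_0=\min\J$. Then $M(x)$ is a polynomial of degree at most $q^{\rho-1}$ in $x^{2^{j_0}}$, so it cannot vanish on $X$ unless $M=0$. Comparing dimensions over $K$ proves (a).

For (b), put $g=\theta^{-2}M_y$. Then $g^q-g$ is a nonzero polynomial of degree at most $q^\rho$ in $x^{2^{j_0}}$. It vanishes on the $q^\rho$ points of $X$, and so it vanishes nowhere else.

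For (c), expand $\Tr((x+u)M(x+u))$. The terms $\Tr(uM(u))$, $\Tr(xM(x))$ and $\Tr(xM(u))$ vanish because, respectively, $0\notin\Omega+2\Omega$, $3\neq0$ in $\ZZ_L$, and $-1/2\notin\Omega$.

For (d), the two cross terms are $\Tr(uM(z))=\Tr(uM(z_1))$ and $\Tr(zM(u))=\Tr(z_4M(u))=\sum_j\Tr\big(u(c_jz_4)^{2^{-j}}\big)$.
\end{IEEEproof}

By (a) and (c), the values on $H$ of a mixture of the functions $\chi_{M_y}$ carry exactly the following information: the distribution of $\omega\cdot y$, separately for each $\omega$. We show next that it is hard to reassemble $y$ from these distributions.

\section{Hiding a Solution in a Mixture}
\label{sec:hide}

In this section $q=2^d$ with any $d\ge1$. The parameters satisfy
\begin{equation}\label{eq:par}
\rho\ge3600,\qquad p=\lfloor\rho/9\rfloor,\qquad d\mid s,\qquad s\ge d\rho .
\end{equation}
Thus $p\ge400$ and $\rho\le10p$. Let $E=\FF_{2^{15s}}$ and $V=E^9$. Dimensions are taken over $\FF_q$.

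\begin{prop}\label{prop:hide}
There is a randomized algorithm that takes a system of size $T\le ps$, runs in time $2^{O(s)}$, and with probability at least $9/10$ achieves the following. There are a set $\Gamma$ of known size $|\Gamma|\le|V|$ and a map $Y:\Gamma\to V^\rho$ such that the algorithm outputs, for every $\omega\in\FF_q^\rho$, the exact distribution $\nu_\omega$ of $\omega\cdot Y(\gamma)$ for uniform $\gamma\in\Gamma$. Moreover:
\begin{itemize}
\item[(P1)] If $y\in V^\rho$ and $\nu_\omega(\omega\cdot y)>0$ for every $\omega$, then $y=Y(\gamma)$ for some $\gamma$. The solution of the system can be computed from any $Y(\gamma)$ in time $2^{O(s)}$.
\item[(P2)] There is $\omega^*$ such that $\gamma\mapsto\omega^*\cdot Y(\gamma)$ is injective.
\item[(P3)] For $\gamma\ne\gamma'$, the entries of $Y(\gamma)-Y(\gamma')$ span a space of dimension at least $p$.
\item[(P4)] For every $\gamma$ and every subspace $V_0\subset V$ of dimension at most $2\rho$, there are at most $q^{360}$ elements $\gamma'$ such that all entries of $Y(\gamma)-Y(\gamma')$ lie in $V_0$.
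\end{itemize}
\end{prop}

The map $Y$ depends on the solution, and the algorithm never evaluates it. The construction has two layers.

\subsection{Views That Can Be Simulated in Pairs}

The first layer is the three party decomposition of \cite{ZKBoo}, with shares generated from short seeds as in \cite{ZKB}. Broadbent and Grilo \cite{BG} use local simulation for a related purpose, to compute marginals in a reduction without knowing the witness.

Let $w$ be the solution of the system. Divide the equations into $p$ blocks of $s$ equations, padding with $0=0$. Block $i$ is a map $h_i$ of degree at most two with values in $\FF_2^s$. It depends on a set $I_i$ of at most $3s$ variables, and $h_i(w)=0$. Put $g_i(x,y)=h_i(x+y)+h_i(x)+h_i(0)$. Third differences of $h_i$ vanish, so
\begin{equation}\label{eq:three}
g_i(x,y)+g_i(y,z)+g_i(z,x)=h_i(x+y+z).
\end{equation}

Choose uniformly random binary matrices $G,R_1,\dots,R_p$ with $9s$ columns, where $G$ has one row for each variable and each $R_i$ has $s$ rows. Except with probability $p^22^{-s}$, the following holds for all $i,i'$: the rows of $G$ indexed by $I_i\cup I_{i'}$, together with the rows of $R_l$ for $l\in\{i,i'\}$, are linearly independent. Indeed there are at most $8s$ such rows. We assume this from now on.

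Given seeds $\sigma=(\sigma_1,\sigma_2,\sigma_3)\in(\FF_2^{9s})^3$, define
$$w_1=G\sigma_1,\qquad w_2=G\sigma_2,\qquad w_3=w+w_1+w_2,$$
and, reading the index $a$ modulo $3$,
\begin{equation}\label{eq:t}
t_{i,a}=g_i(w_a,w_{a+1})+R_i(\sigma_a+\sigma_{a+1}).
\end{equation}
By (\ref{eq:three}) we have $t_{i,1}+t_{i,2}+t_{i,3}=0$. The \emph{view}
$$W_{i,a}=\big(\sigma_a,\ w_a|_{I_i},\ t_{i,1},t_{i,2},t_{i,3}\big)$$
has at most $15s$ bits, and we regard it as an element of $E$.

\begin{lemma}\label{lem:views}
(a) For uniform $\sigma$, the joint distribution of any two views can be tabulated in time $2^{O(s)}$ without knowing $w$.

(b) Suppose that every pair of entries in an array $(W'_{i,a})$ has positive probability under the corresponding joint distribution. Then the array consists of the views for a single $\sigma$, and $w$ can be read from it.
\end{lemma}
\begin{IEEEproof}
Consider $W_{i,a}$ and $W_{i',a'}$, and choose $b\in\{1,2,3\}\setminus\{a,a'\}$. The two views are functions of the seeds $\sigma_{b+1},\sigma_{b+2}$, the restrictions of $w_{b+1},w_{b+2}$ to $I_i\cup I_{i'}$, and the vectors $t_{l,1},t_{l,2},t_{l,3}$ for $l\in\{i,i'\}$. Condition on these two seeds. The restriction of $G\sigma_b$ and the vectors $R_l\sigma_b$ are independent and uniform. If $b=3$, both shares are determined. Otherwise one share is determined and the other, $w_3$, has a uniform restriction. Given the restrictions, $t_{l,b+1}$ is determined by (\ref{eq:t}), the vectors $t_{l,b}$ are independent and uniform, and $t_{l,b+2}=t_{l,b}+t_{l,b+1}$. This description does not involve $w$, which proves (a).

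In (b), the pairs with the same $a$ show that the seeds $\sigma_a$ agree, and that the restricted shares fit together into one vector $w_a$. Single views show that $w_1=G\sigma_1$ and $w_2=G\sigma_2$. The pairs with the same $i$ show that the three copies of $(t_{i,1},t_{i,2},t_{i,3})$ agree, sum to zero, and satisfy (\ref{eq:t}). Now (\ref{eq:three}) gives $h_i(w_1+w_2+w_3)=0$ for every $i$. The solution is unique, so $w_1+w_2+w_3=w$.
\end{IEEEproof}

\subsection{Masking Larger Combinations}

Three views may reveal part of $w$. We therefore attach masks in such a way that a sum of two masked views determines both of them, while a combination of three or more is uniform.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:hide}]
Identify $\FF_2^{9s}$ with an additive subgroup of $E$. Let $\Gamma\subset E^9$ be the set of pairs $\gamma=(\sigma,\delta)$ with $\sigma$ as above and $\delta\in E^6$. To the $3p$ indices $j=(i,a)$ assign distinct nonzero elements $\xi_j\in E$, and put
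\begin{equation}\label{eq:D}
D_j=\delta_1+\delta_2\xi_j+\delta_3\xi_j^2,\qquad D'_j=\delta_4+\delta_5\xi_j+\delta_6\xi_j^2 .
\end{equation}
Choose independent uniform scalars $\tau_1,\dots,\tau_p\in E$ and matrices $Z_j\in E^{6\times3}$. Write $V=E^3\times E^6$, and let $e_l$ denote a standard basis vector. The tuple $Y(\gamma)$ has $3p$ \emph{main} entries and $6p$ \emph{auxiliary} entries:
\begin{align*}
Y_j&=\big(\tau_i\sigma_ae_a,\ Z_j(W_j,D_j,D'_j)^\top\big),&&j=(i,a),\\
Y_{[i,l]}&=\big(0,\ \tau_i\delta_le_l\big),&&1\le i\le p,\ 1\le l\le6 .
\end{align*}
The remaining $\rho-9p$ entries are zero.

\emph{The random choices.} We require three conditions.
\begin{itemize}
\item[(C1)] The matrices $[Z_j\ Z_{j'}]$ for $j\ne j'$, $[Z_j\ e_1\ e_2\ e_3]$ and $[Z_j\ e_4\ e_5\ e_6]$ are invertible.
\item[(C2)] If $\omega$ has at least three nonzero main coefficients, then the second component of $\omega\cdot Y(\sigma,\delta)$ is an invertible affine function of $\delta$.
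\item[(C3)] The $\tau_i$ are linearly independent over $\FF_q$, and $\dim\sum_i\tau_i\mathcal{D}>2\rho$ for every subspace $\mathcal{D}\subset E$ of dimension $41$.
\end{itemize}
A uniform square matrix over $E$ is singular with probability at most $2/|E|$. In (C2) the linear part does not depend on $\sigma$. For three distinct $j$, the six functionals (\ref{eq:D}) form a basis of the dual of $E^6$, so this linear part is a uniform $6\times6$ matrix. Hence (C1) or (C2) fails with probability at most $2(9p^2+6p+q^\rho)/|E|$. Recall that $|E|\ge q^{15\rho}$.

The $\tau_i$ are dependent with probability at most $q^p/|E|$. Now fix $\mathcal{D}$ and add the spaces $\tau_i\mathcal{D}$ one at a time. If the final dimension is at most $2\rho\le20p$, then at least $p/2$ steps increase the dimension by less than $41$. At such a step, $\tau_i\xi$ lies in the current sum for some nonzero $\xi\in\mathcal{D}$. While the current sum has dimension at most $2\rho$, this has conditional probability at most $q^{41+2\rho}/|E|\le\frac14|E|^{-1/2}$. So $\mathcal{D}$ violates (C3) with probability at most
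$$2^p\big(\tfrac14|E|^{-1/2}\big)^{p/2}=|E|^{-p/4}\le|E|^{-100}.$$
There are at most $|E|^{41}$ choices of $\mathcal{D}$. All the failure probabilities, including $p^22^{-s}$, sum to less than $1/10$.

\emph{The distributions.} If $\omega$ has at most two nonzero main coefficients, then $\omega\cdot Y$ is a known function of two views and of the independent uniform vector $\delta$. Lemma~\ref{lem:views}(a) gives its distribution. For all other $\omega$, condition (C2) makes the second component uniform and independent of $\sigma$, and the first component is a known function of $\sigma$. There are $q^\rho\le2^s$ vectors $\omega$, so the total time is $2^{O(s)}$.

\emph{Property (P1).} Suppose that $y$ passes every test. Taking $\omega$ to be a unit vector shows that each entry of $y$ has the prescribed form. Thus each main entry determines symbols $W_j,D_j,D'_j$, each auxiliary entry determines a candidate for $\delta_l$, and the other entries are zero.

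Next let $\omega$ be the indicator of two main positions. The second component of $\omega\cdot y$ equals that of some $\omega\cdot Y(\gamma)$. By (C1), all six symbols agree with those of this $\gamma$. Lemma~\ref{lem:views}(b) now shows that the views come from one $\sigma$ and that they reveal $w$.

Finally let $\omega$ be the indicator of the positions $j,[i,1],[i',2],[i'',3]$. The same argument shows that the first equation in (\ref{eq:D}) holds for these three candidates. The indices $i,i',i''$ are arbitrary and $\xi_j\ne0$, so all candidates for each of $\delta_1,\delta_2,\delta_3$ agree. The second equation is treated in the same way. Hence $y=Y(\sigma,\delta)$.

\emph{Property (P2).} Let $\omega^*$ be the indicator of the main positions $(1,1),(1,2),(1,3)$. The first component of $\omega^*\cdot Y$ is $\tau_1\sigma$. Given $\sigma$, the second component determines $\delta$ by (C2).

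\emph{Properties (P3) and (P4).} Write $\gamma=(\gamma_1,\dots,\gamma_9)$, and let $\pi_l:V\to E$ be the $l$th coordinate. For all $i$ and $l$, the element $\tau_i(\gamma_l-\gamma'_l)$ is the image under $\pi_l$ of an entry of $Y(\gamma)-Y(\gamma')$. Independence of the $\tau_i$ gives (P3). If all entries lie in $V_0$, then $\gamma_l-\gamma'_l$ lies in the subspace $\{\xi:\tau_i\xi\in\pi_l(V_0)\mbox{ for all }i\}$. By (C3) this subspace has dimension at most $40$. There are nine coordinates, which gives (P4).
\end{IEEEproof}

\section{The Lower Bounds}
\label{sec:proof}

\subsection{The Hard Signal}

Fix an odd $d\ge11$. Let $s$ be an odd multiple of $d$, and put $n=821s$ and $m=nL$. Suppose that $r$ is such that $\rho=|\J|$ satisfies (\ref{eq:par}). By (\ref{eq:rho}) we have $r\le s$, so Section~\ref{sec:sub} applies. The subfield $K$ and the element $\theta$ can be found by exhaustive search in time $N^{O(1)}$.

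Given a system of size $T\le ps$, run the algorithm of Proposition~\ref{prop:hide} and suppose that it succeeds. Choose a uniformly random $\FF_q$-linear map $\Psi:V\to K_2$, and apply it to tuples entry by entry. Write $M_\gamma=M_{\Psi Y(\gamma)}$. Let $S$ be the set of columns
$$N^{-1/2}\chi_{M_\gamma}(x)(-1)^{\Tr(bx)},\qquad\gamma\in\Gamma,\ b\in H^\perp ,$$
and let $\alpha$ be the indicator vector of $S$. The next lemma will show that these columns are linearly independent.

\begin{lemma}\label{lem:sep}
With probability at least $9/10$, the map $\Psi$ is injective and the following holds. For every $z\in F$ and $\gamma\in\Gamma$ there is $x\in X$ such that $A_{z+x}(M_\gamma)\ne A_{z+x}(M_{\gamma'})$ for all $\gamma'\ne\gamma$.
\end{lemma}
\begin{IEEEproof}
Injectivity fails with probability at most $|V|2^{-n}=2^{-686s}$. The map $A_z$ depends only on $(z_1,z_4)$. If $z_1\in X$ and $z_4=0$, choose $x$ so that $z_1+x=x(\omega^*)$. Then $A_{z+x}(M_\gamma)=\Psi(\omega^*\cdot Y(\gamma))$, and (P2) gives the claim.

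Consider any other $z$, and fix $x\in X$. Let $V_0\subset V$ be a subspace, and let $\Delta\in V^\rho$ have an entry outside $V_0$. We claim that
\begin{equation}\label{eq:fresh}
\Pr\big[A_{z+x}(M_{\Psi\Delta})=0\ \big|\ \Psi|_{V_0}\big]\le2^{2r-n}.
\end{equation}
Extend a basis of $V_0$ to a basis of $V$. Some new basis vector $v$ occurs in the entries of $\Delta$ with a nonzero coefficient vector $\omega'\in\FF_q^\rho$. Condition on the images of all other basis vectors, and write $\Psi v=\kappa\theta^2$ with $\kappa$ uniform in $K$. Let $M'=M_{\omega'\theta^2}$, with coefficients $c'_j$. Then $A_{z+x}(M_{\Psi\Delta})$ is a constant plus
$$\kappa M'(z_1+x)+\sum_{j\in\J}\kappa^{2^{-j}}(c'_jz_4)^{2^{-j}} .$$
This is a polynomial of degree at most $4^r$ in $\kappa^{2^{-r}}$, and its monomials are distinct because $0\notin\J$. It is nonconstant if $z_4\neq0$, since $M'\ne0$. If $z_4=0$, then $z_1+x\notin X$, and it is nonconstant by Lemma~\ref{lem:interp}(b). This proves (\ref{eq:fresh}).

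Call $(x,\gamma,\gamma')$ a \emph{collision} for $z$ if $\gamma\ne\gamma'$ and $A_{z+x}(M_{\Psi\Delta})=0$, where $\Delta=Y(\gamma)-Y(\gamma')$. Consider a sequence of three triples in which each difference has an entry outside the span of the entries of the earlier differences. Whether the earlier triples are collisions depends only on the restriction of $\Psi$ to that span. By (\ref{eq:fresh}), all three are collisions with probability at most $2^{3(2r-n)}$. Summing over all such sequences and all $(z_1,z_4)$ under consideration gives at most
$$2^{2n}\big(q^\rho|\Gamma|^22^{2r-n}\big)^3\le2^{3(s+270s+2s)-n}=2^{-2s}.$$

Suppose that $\Psi$ is injective and that no such sequence of collisions exists. For each $z$, the entries of all colliding differences then lie in the span of the entries of at most two of them. This span has dimension at most $2\rho$. By (P4), a given $\gamma$ collides with at most $q^{360}$ elements $\gamma'$. For each of them,
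$$A_{z+x(\omega)}(M_{\Psi\Delta})=A_z(M_{\Psi\Delta})+\Psi(\omega\cdot\Delta)$$
is an affine function of $\omega$, of rank at least $p$ by (P3). It vanishes for at most a fraction $q^{-p}$ of the vectors $\omega$. Since $p\ge400$, some $x\in X$ avoids every collision involving $\gamma$.
\end{IEEEproof}

Assume the conclusion of Lemma~\ref{lem:sep}. The columns listed in $S$ are distinct, and their number is
\begin{equation}\label{eq:k}
k=|\Gamma|\,|H^\perp|\le2^n\,2^{(m+3n)/2}=N^{\frac12+\frac5{2L}} .
\end{equation}
Summing over $b\in H^\perp$ shows that $f=\Phi\alpha$ vanishes outside $H$. On $H$, Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:f}
\sqrt N\,f\big(x(\omega)+u\big)=k\sum_{v\in V}\nu_\omega(v)(-1)^{\Tr(u\,\Psi v)},\qquad u\in U .
\end{equation}
Thus $\sqrt Nf$ can be computed exactly in time $N^{O(1)}$, without knowing the solution $w$. On the other hand, any column in $S$ determines $M_\gamma$, then $Y(\gamma)$, and then $w$, again in time $N^{O(1)}$.

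\begin{prop}\label{prop:bp}
The signal $\alpha$ is $\ell_1$-recoverable.
\end{prop}
\begin{IEEEproof}
We first show that
\begin{equation}\label{eq:inv}
\|\beta\|_\infty\le\sqrt N\,\|\Phi\beta\|_\infty\qquad\mbox{for every }\beta\mbox{ supported in }S .
\end{equation}
Write $\sqrt N\Phi\beta=\sum_\gamma\hat\beta_\gamma\chi_{M_\gamma}$, where the function $\hat\beta_\gamma(z)=\sum_{b\in H^\perp}\beta_{\gamma,b}(-1)^{\Tr(bz)}$ is constant on cosets of $H$. Given $z$ and $\gamma$, take $x$ from Lemma~\ref{lem:sep}. By Lemma~\ref{lem:interp}(d), the function $\chi_{M_\gamma}$ is orthogonal to every other $\chi_{M_{\gamma'}}$ on the set $z+x+K_{-2}\subset z+H$. Hence $|\hat\beta_\gamma(z)|\le\sqrt N\|\Phi\beta\|_\infty$, and Fourier inversion gives (\ref{eq:inv}).

Next, for $\chi:F\to\mathbb{C}$ define
$$\Lambda(\chi)=3N\sum_{x\in U\cup X}\mathrm{Re}\,\chi(x)+\sum_\omega\ \sum_{v:\,\nu_\omega(v)>0}2^{-n}\sum_{u\in K_{-2}}(-1)^{\Tr(u\Psi v)}\,\mathrm{Re}\,\chi\big(x(\omega)+u\big),$$
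and put $\Lambda_{\max}=3N|U\cup X|+q^\rho$. We claim that for every column $\varphi=N^{-1/2}\imath^Q$,
\begin{equation}\label{eq:cert}
\Lambda(\imath^Q)=\Lambda_{\max}\ \mbox{ if }\varphi\in S,\qquad\Lambda(\imath^Q)\le\Lambda_{\max}-1\ \mbox{ otherwise.}
\end{equation}
The second term of $\Lambda(\imath^Q)$ has absolute value at most $q^\rho|V|\le N$. If $Q$ is nonzero somewhere on $U\cup X$, then the first term loses at least $3N$, and (\ref{eq:cert}) holds. Otherwise Lemmas~\ref{lem:face} and~\ref{lem:interp}(c) give $Q(x)=2\Tr(xM(x)+bx)$ with $b\in H^\perp$. The second term then counts the vectors $\omega$ for which $M(x(\omega))$ lies in the image under $\Psi$ of the support of $\nu_\omega$. All of them are counted when $M=M_\gamma$. Conversely, suppose that all are counted. The unit vectors show that $M=M_{\Psi y}$ for some $y\in V^\rho$, and (P1) gives $y=Y(\gamma)$. This proves (\ref{eq:cert}).

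Now let $\Phi\beta=f$ and $\|\beta\|_1\le k$. The row $x=0$ of $\Phi$ is constant, so the entries of $\beta$ sum to $k$. They are therefore real and nonnegative; this use of a constant row is standard \cite{BEZ}. Since $\Lambda(\sqrt Nf)=k\Lambda_{\max}$, it follows from (\ref{eq:cert}) that $\beta$ is supported in $S$. Applying (\ref{eq:inv}) to $\beta-\alpha$ gives $\beta=\alpha$.
\end{IEEEproof}

\subsection{Proofs of the Theorems}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose an odd $d\ge11$ with $5/(2L)\le\epsilon$. We take $r_0\ge3284\,Ld$ and $c\le1/(2463L)$. For every large odd multiple $s$ of $d$, the order $r=r(m)$ at $m=821Ls$ then satisfies
$$3600\,d\le r\le d\rho\le3r\le s$$
by (\ref{eq:rho}). So (\ref{eq:par}) holds, and $p\ge r/(10d)$.

Given a system of large size $T$, take the least such $s$ with $ps\ge T$. Replacing $s$ by $s-2d\geq s/2$ lowers $r$ by at most $1642Ld\le r/2$, because $r$ is regular. Minimality therefore gives $T>rs/(40d)$. Hence
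$$rm\le C_1T,\qquad C_1\doteq32840\,Ld .$$

With probability at least $0.81$, the construction above produces the measurements of an $\ell_1$-recoverable signal, whose sparsity is at most $N^{1/2+\epsilon}$ by (\ref{eq:k}). Run the support finding algorithm with a time limit, and extract $w$ from its answer. This solves the system with probability at least $0.81\cdot\frac23>\frac12$. For an absolute constant $A\geq1$, the total time is $O(N^A\C^c)$, and
$$N^A\C^c\le2^{(A/r_0+2c)\,rm}\le2^{(A/r_0+2c)C_1T}.$$
Once $r_0$ is large enough and $c$ is small enough, this contradicts Lemma~\ref{lem:eth}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:full}]
We may assume $\epsilon\le1$. Apply Proposition~\ref{prop:hide} with $q=2$ and $\rho=s$, where $s\ge3600$ is the least integer with $\lfloor s/9\rfloor s\ge T$. Let $m$ be the least odd integer with $m\ge136s/\epsilon$. Write $\FF_2^m=X\oplus U$ with $X=\FF_2^s$ and $U=\FF_2^{m-s}$, and identify $V$ with a subspace of $U$.

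The functions $N^{-1/2}(-1)^{\langle u,\,\omega\cdot Y(\gamma)\rangle}$ of $(\omega,u)\in X\oplus U$ are columns of the full frame. By (P2) they are orthogonal on the set $\omega=\omega^*$, so they are linearly independent. Let $\alpha$ be their indicator vector. Its sparsity is $|\Gamma|\le2^{135s}\le N^\epsilon$, and $\Phi\alpha$ is computed from the distributions $\nu_\omega$ as in (\ref{eq:f}).

A codeword that vanishes on $X$ and on $U$ has the form $2\langle u,\omega\cdot y\rangle$ with $y\in U^s$. The proof of (\ref{eq:cert}) therefore applies, with the average over $K_{-2}$ replaced by the average over $U$ and the trace pairing replaced by $\langle\cdot,\cdot\rangle$. It follows as before that $\alpha$ is $\ell_1$-recoverable and that each support position reveals $w$. Finally, $\log_2\C\le m^2=O(T/\epsilon^2)$, and the reduction takes time $N^{O(1)}=2^{o(T)}$. For small $c$, an algorithm running in time $O(\C^c)$ contradicts Lemma~\ref{lem:eth}.
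\end{IEEEproof}

\subsection{Delsarte-Goethals Sieves}

The hard signal uses many columns from each of its orthonormal bases, so it is not a signal for the sieve. Nevertheless, subsampling does not make the basic correlation step easy.

\begin{corollary}
Assume randomized ETH, and let $c$ and $r(m)$ be as in Theorem~\ref{thm:main}. No bounded error algorithm running in time $O(\C^c)$ takes an arbitrary integer vector $g$, with entries of size $N^{O(1)}$, and returns a column $\varphi$ of the $DG(m,r)$ sieve that maximizes $\mathrm{Re}\langle g,\varphi\rangle$.
\end{corollary}
\begin{IEEEproof}
We have $2^n\Lambda(\chi)=\mathrm{Re}\langle g,\chi\rangle$ for such a vector $g$, and the reduction can compute $g$. Every column of the frame is a column of the sieve multiplied by a Walsh character. Run the algorithm on the $N$ modulations of $g$ and keep the best answer. With probability at least $2/3$ this maximizes $\Lambda$ over the frame, so it lies in $S$ by (\ref{eq:cert}). The total time is again $O(N^A\C^c)$.
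\end{IEEEproof}

\begin{remark}
{\rm Lemma~\ref{lem:face} also gives an unconditional limitation of sieves, for the lengths $m=nL$ of Section~\ref{sec:sub} and for $\rho\ge2L$. The matrix $P$ attached to $M\in\M$ has zero diagonal, so $xPx^\top=2\Tr(xM(x)+b(M)x)$ with $b(M)$ additive in $M$. The kernel of $b$ has binary dimension at least $\rho n-m\ge m$. Thus at least $N$ columns of the sieve equal $N^{-1/2}$ throughout $U$. The sum of $k$ of them has squared norm at least $k^2|U|/N$. For $k=4N^{1/2+3/(2L)}$ this bound equals $4k$, so the Restricted Isometry Property of that order fails, whichever basis defines the sieve.}
\end{remark}

\section{Conclusion}

Under randomized ETH, the square root marks the limit of polynomial time worst-case reconstruction from Delsarte-Goethals frames of regular order $r\to\infty$ with $r=o(m)$. Just above it there are noiseless $0/1$ signals that Basis Pursuit recovers, but for which locating one entry requires a fixed power of the number of columns.

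The theorem does not address uniformly random supports, so it does not conflict with the average case analyses in \cite{CHJ,sieve}. We leave open whether the same threshold holds for random supports, for prime $m$, and for noiseless recovery from sieves.

\appendices
\section{The LASSO Recovers the Hard Signals}

\begin{prop}
There is an absolute constant $A'$ with the following property. Let $\alpha$ be the signal of Proposition~\ref{prop:bp}, let $0<\lambda\le N^{-A'}$, and let $\|e\|\le\lambda$. Then every minimizer over $\beta\in\mathbb{R}^{\C}$ of
$$\tfrac12\|\Phi\beta-\Phi\alpha-e\|^2+\lambda\|\beta\|_1$$
satisfies $\|\beta-\alpha\|_1<1/2$. In particular, rounding $\beta$ gives $\alpha$.
\end{prop}
\begin{IEEEproof}
Comparing the objective at $\beta$ and at $\alpha$ gives $\|\beta\|_1\le k+\lambda/2$ and
$$\|\Phi(\beta-\alpha)\|\le\lambda+\sqrt{\lambda^2+2\lambda k}\le N^{O(1)}\sqrt\lambda .$$
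The row $x=0$ shows that the entries of $\beta$ sum to $k$ within $N^{O(1)}\sqrt\lambda$. Hence the negative part of $\beta$ has $\ell_1$ norm at most $N^{O(1)}\sqrt\lambda$.

Consider the real linear functional $\chi\mapsto\Lambda_{\max}\mathrm{Re}\,\chi(0)-\Lambda(\chi)$, which has norm $N^{O(1)}$. By (\ref{eq:cert}), its value at $\sqrt N\varphi$ is zero for $\varphi\in S$, and lies between $1$ and $N^{O(1)}$ for every other column. Applying it to $\sqrt N\Phi(\beta-\alpha)$ shows that the part of $\beta$ outside $S$ has $\ell_1$ norm at most $N^{O(1)}\sqrt\lambda$. Inequality (\ref{eq:inv}) then gives a bound of the same form for the restriction of $\beta-\alpha$ to $S$. So $\|\beta-\alpha\|_1\le N^{O(1)}\sqrt\lambda$, which is less than $1/2$ when $A'$ is large enough.
\end{IEEEproof}

\end{document}
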